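# THE MAXIMAL ORDER OF ITERATIVE METHODS USING ONE DIVIDED DIFFERENCE PER STEP IN INFINITE-DIMENSIONAL SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine how fast a deterministic method can converge to a regular solution of an operator equation on an infinite-dimensional real Banach space, if each step requests one mean-value divided difference of order one (or one derivative) followed by $k$ values of the operator. The nodes, the formulas and the use of memory are unrestricted. The maximal R-order is $\sqrt6$ for $k=1$, and $\frac12\big(k+2+\sqrt{(k+2)^2-8}\big)$ for $k\ge2$. These orders cannot be exceeded even on polynomial operators of degree at most four close to the identity. Derivative-free methods attain them whenever the second derivative is Lipschitz continuous.

*Mathematics Subject Classification.* 65J15, 65H10, 65Y20.

*Key words and phrases.* Banach space, divided differences, Kurchatov's method, methods with memory, maximal order.

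## 1. INTRODUCTION

Let $X$ and $Y$ be real Banach spaces, and let $F$ be a smooth operator from an open subset of $X$ into $Y$. We ask how fast an iteration can approach a solution $x^*$ of

$$F(x)=0 \tag{1.1}$$

that is regular, meaning that $F'(x^*)$ has a bounded inverse.

A divided difference of order one is a bounded linear operator $[x,y]$ with

$$[x,y](x-y)=F(x)-F(y). \tag{1.2}$$

The standard choice is the mean value

$$[x,y]=\int_0^1F'(y+t(x-y))\,dt. \tag{1.3}$$

It equals $F'(x)$ when $x=y$. For integral operators it is the pointwise quotient of [1, Example 3.5].

The Secant method has order $1.618\ldots$. Argyros [1] asked whether the same kind of information can give order two, and obtained that order for

$$x_{n+1}=x_n-[2x_n-x_{n-1},x_{n-1}]^{-1}F(x_n), \tag{1.4}$$

a method that goes back to Kurchatov [12]. One value and one derivative per step even suffice for order $1+\sqrt2$ [10], [18], and the derivative can be replaced by a divided difference [14]. When $k$ values share one linear operator, Shamanskii's method [15] has order $k+1$, and Werner's modification [19] reaches the positive root of $t^2-(k+1)t-1$. We find the limit of all such improvements.

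**Definition 1.1.** A *$k$-method* receives finitely many starting points. In step $n$ it requests the operator (1.3) at one pair of nodes, which may coincide. It then requests $k$ values of $F$, one after another, and returns a point $x_n$. Every node, and $x_n$ itself, is an arbitrary function of the starting points and all earlier answers.

A sequence has *R-order at least $p>1$* if $\|x_n-x^*\|\le K\theta^{p^n}$ for some $K>0$ and $0<\theta<1$. A method has *order at least $p$* if this holds for every $F$ with Lipschitz continuous second derivative near a regular solution, and all distinct starting points sufficiently close to that solution.

Finitely many preliminary evaluations only shift the index. So does taking the values before the divided difference in every step. Hence Newton's method, Steffensen's method and all the methods above are covered.

**Theorem 1.2.** *Let $X=Y$ be an infinite-dimensional real Banach space. The maximal order of a $k$-method is*

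$$\rho_1=\sqrt6,\qquad \rho_k=\frac{k+2+\sqrt{(k+2)^2-8}}2\quad(k\ge2). \tag{1.5}$$

| $k$ | Shamanskii | King–Werner | maximal order $\rho_k$ |
|---|---|---|---|
| 1 | 2 | 2.414 | 2.449 |
| 2 | 3 | 3.303 | 3.414 |
| 3 | 4 | 4.236 | 4.562 |
| 4 | 5 | 5.193 | 5.646 |

For $k\ge2$ the divided difference in (1.4) is an optimal choice, provided the inner iteration restarts from the older point:

$$\begin{gathered}A_n=[2x_n-y_n,y_n],\qquad w_0=y_n,\qquad w_{i+1}=w_i-A_n^{-1}F(w_i)\quad(0\le i\le k),\\ y_{n+1}=w_k,\qquad x_{n+1}=w_{k+1}.\end{gathered} \tag{1.6}$$

The value $F(w_0)$ is known from the preceding step. For $k=1$ we put $s_0=x_0-x_{-1}$ and use a cycle of two steps:

$$\begin{aligned}A_n&=[x_n+s_n,x_n-s_n],& y_n&=x_n-A_n^{-1}F(x_n),\\ B_n&=2[x_n,y_n]-A_n,& z_n&=y_n-B_n^{-1}F(y_n),\\ x_{n+1}&=z_n-B_n^{-1}F(z_n),& s_{n+1}&=\|x_{n+1}-z_n\|(x_{n+1}-z_n).\end{aligned} \tag{1.7}$$

The requests are $A_n$, $F(x_n)$, $[x_n,y_n]$, $F(z_n)$, since (1.2) supplies $F(y_n)$. The two steps return $y_n$ and $x_{n+1}$. Method (1.7) is a derivative-free form of the sixth-order scheme in [7]; compare also [6]. Kurchatov's operator has been reused within a step before, for example in [2].

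Our main contribution is the upper bound. For scalar equations, bounds for methods with memory are due to Brent, Winograd and Wolfe [3], and Colbrook [5] recently proved the Kung–Traub conjecture [11] on methods without memory. For operator equations, Woźniakowski [20] treated stationary methods that evaluate $F$ and its derivatives at the iterates. Castro Marín [4] bounded the order of methods without memory for systems. We know of no earlier determination of the maximal order for operator equations with both free nodes and unlimited memory.

The proof uses three classical ideas: perturbations that the method cannot detect [3], [20], an adversary that introduces a new direction at each query [13] (see also [8]), and the duality between worst-case errors and linear formulas [17]. The new part is the pair of Lemmas 4.1 and 5.1. They limit how much one divided difference can reveal about the solution and the derivative at the same time.

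Section 2 analyzes (1.6) and (1.7). Section 3 reduces the upper bound to a statement about one step, which is proved in Sections 4 and 5.

## 2. LOCAL CONVERGENCE ANALYSIS OF METHODS (1.6) AND (1.7)

**Theorem 2.1.** *Let $F$ have divided differences of order one near a solution $x^*$ of (1.1).*

*Assume: there are an invertible $\Gamma\in L(X,Y)$, a bounded linear map $Q:X\to L(X,Y)$ and a constant $\ell$ such that, near $x^*$,*

$$\|[x,y]-\Gamma-Q(x+y-2x^*)\|\le\ell\big(\|x-x^*\|^2+\|y-x^*\|^2\big). \tag{2.1}$$

*Then, for starting points sufficiently close to $x^*$, methods (1.6) ($k\ge2$) and (1.7) ($k=1$) are well defined and converge with R-order at least $\rho_k$ per step.*

*Proof.* Let $\|A-\Gamma\|$ and $\|w-x^*\|$ be small. Then $A$ is invertible, and

$$w-A^{-1}F(w)-x^*=A^{-1}(A-[w,x^*])(w-x^*)=O\big((\|A-\Gamma\|+\|w-x^*\|)\|w-x^*\|\big). \tag{2.2}$$

For (1.6), put $u_n=\max(\|x_n-x^*\|,\|y_n-x^*\|)$ and $v_n=\max(\|x_n-x^*\|,u_n^2)$. By (2.1), $A_n=\Gamma+O(v_n)$. By (2.2), $\|w_i-x^*\|=O(u_n^2v_n^{i-1})$ for $1\le i\le k+1$. Thus, for some $K\ge1$ and all small $u_n$,

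$$u_{n+1}\le Ku_n^2v_n^{k-1},\qquad v_{n+1}\le Ku_n^2v_n^k.$$

The number $\rho=\rho_k$ satisfies $\rho(\rho-k)=2\rho-2$. For a small $\theta>0$ and sufficiently close starting points, induction therefore gives

$$Ku_n\le\theta^{(\rho-k)\rho^n},\qquad Kv_n\le\theta^{2\rho^n}.$$

For (1.7), put $r_n=\max(\|x_n-x^*\|,\|s_n\|)$. We obtain successively

$$A_n=\Gamma+2Q(x_n-x^*)+O(r_n^2),\quad y_n-x^*=O(r_n^2),\quad [x_n,y_n]=\Gamma+Q(x_n-x^*)+O(r_n^2).$$

Hence $B_n=\Gamma+O(r_n^2)$. Now (2.2) gives $z_n-x^*=O(r_n^4)$, $x_{n+1}-x^*=O(r_n^6)$ and $s_{n+1}=O(r_n^8)$. So $r_{n+1}=O(r_n^6)$ after two steps. □

**Remark 2.2.** If $F''$ is Lipschitz continuous, then (1.3) satisfies (2.1) with $\Gamma=F'(x^*)$ and $Q=\frac12F''(x^*)$. For distinct starting points, the two nodes of each divided difference are distinct unless the solution has been found. Both methods factor one linear operator per step.

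## 3. THE UPPER BOUND ON THE ORDER

Fix $0<\varepsilon<1$. Call $F:X\to X$ *admissible* if it is a continuous polynomial of degree at most four with $\|F(x)-x\|\le\varepsilon$ and $\|F'(x)-I\|\le\varepsilon$ for $\|x\|\le1$. Such an operator has exactly one zero $x^*$ in the unit ball, and it is regular. Rules of a method that are undefined on some data are extended arbitrarily. From now on, $\rho=\rho_k$.

**Theorem 3.1.** *Let $X$ be an infinite-dimensional real Banach space, and fix a $k$-method on $X$. Then:*

(a) *for any starting points there is an admissible $F$ such that*

$$\|x_n-x^*\|\ge\theta^{\rho^n}\qquad(n\ge1), \tag{3.1}$$

*where $\theta\in(0,1)$ depends only on $k$ and $\varepsilon$;*

(b) *there is a single admissible $F$ such that every neighborhood of $x^*$ contains distinct starting points whose iterates do not have R-order at least $p$ for any $p>\rho$.*

Theorem 1.2 follows from Theorem 2.1, Remark 2.2 and part (b).

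We first describe a game. Give $\mathbf R^j$ the maximum norm $|\cdot|$ and the coordinate functions $\xi_1,\dots,\xi_j$. All polynomials below have degree at most four, and a polynomial is also regarded as one in more variables. Put

$$\|f\|=\max_{|x|\le1}|f(x)|,\qquad |\nabla f(x)|=\max_{|v|\le1}|\partial_vf(x)|.$$

On any fixed cube, $f$ and its first and second derivatives in unit directions are $O(\|f\|)$, *uniformly in $j$*. To see this, restrict $f$ first to lines through the origin and then to arbitrary lines.

A *query* is a point or a segment, possibly degenerate. Write $\langle f\rangle_S$ for the mean of $f$ over a segment $S$. For a list of queries, call $f$ *silent* if it vanishes at the points and $\langle\nabla f\rangle_S=0$ for the segments. Call $h$ *centered* if $\deg h\le3$ and $\langle h\rangle_S=0$ for the segments. We use three immediate facts:

- If a coordinate $\xi$ vanishes on all queries and $h$ is centered, then $\xi h$ is silent.
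- If $\xi$ vanishes on all segments and $\deg q\le2$, then $\xi q$ is centered.
- Directional derivatives of silent polynomials are centered.

In the game, queries arrive in the pattern of a $k$-method. They are arbitrary, except that $\xi_j,\xi_{j+1},\dots$ vanish on query $j$. Before query $j$ we choose a polynomial $p_j(\xi_1,\dots,\xi_{j-1})$ that is silent for all earlier queries. The equations $\xi_j=p_j$ determine the coordinates of a point $x^*$ recursively. We write $f^*=f(x^*)$. If the $n$th segment is query $j$, put $b_n=\xi_j^*$.

**Proposition 3.2.** *For $0<\delta_0<1$ there is a strategy with $\sum\|p_j\|\le(k+2)\delta_0$ and $b_{n+1}\ge\theta^{\rho^n}$ for $n\ge1$. Here $\theta\in(0,1)$ depends only on $k$ and $\delta_0$.*

*Proof of Theorem 3.1, assuming Proposition 3.2.* We construct biorthogonal unit vectors $e_j\in X$ and unit functionals $\xi_j\in X^*$ while the method runs.

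When query $j$ arrives, let $E_j$ be the span of $e_1,\dots,e_{j-1}$ and of all nodes and outputs so far, including the nodes of query $j$. The space $\bigcap_{i<j}\ker\xi_i$ has larger dimension than $E_j$. It therefore contains a unit vector $e_j$ at distance one from $E_j$ [9, Lemma IV.2.3]. By the Hahn–Banach theorem, there is a unit functional $\xi_j$ with $\xi_j(e_j)=1$ that vanishes on $E_j$.

Answer query $j$ using the terms $i\le j$ of

$$F(x)=x-\sum_{i\ge1}p_i(\xi_1(x),\dots,\xi_{i-1}(x))\,e_i. \tag{3.2}$$

Later terms are silent for this query, so every answer is correct for $F$. If $\delta_0$ is small in terms of $k$ and $\varepsilon$, then $F$ is admissible, and its zero is $\sum\xi_i^*e_i$. The functional introduced with segment $n+1$ vanishes at $x_n$. Hence $\|x_n-x^*\|\ge b_{n+1}$, which proves (a).

For (b), we feed infinitely many runs of the method into one game. Choose $0=N_0<N_1<\cdots$ with $N_{r-1}/N_r\to0$, and a sequence $i(r)$ containing every positive integer infinitely often. Steps $N_{r-1}+1,\dots,N_r$ of the game continue run $i(r)$. When run $i$ first occurs, give it distinct starting points within $1/i$ of the current partial sum of $\sum\xi_j^*e_j$. These starting points tend to $x^*$ as $i\to\infty$.

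At the end of block $r$, run $i(r)$ has made $n=(1-o(1))N_r$ steps, and its error is at least $\theta^{\rho^{N_r}}$. This happens infinitely often for each run, and excludes every R-order $p>\rho$. □

To prove Proposition 3.2, suppose that query $j$ was a segment. Put $\eta=\xi_j$ and $b=\eta^*>0$. A *position* consists of a number $T\in[b,1]$ and a *witness*. The witness is a polynomial in $\xi_1,\dots,\xi_j$ of norm at most one, of one of two types:

- type G: a silent $g$ with $g^*=T^2$;
- type H: a centered $h$ with $h^*=T$.

The *trivial position*, with $g=\eta^2$ and $T=b$, is always available.

For $k\ge2$, a position has *level* $\tau\in(0,1]$ if

$$b\ge\tau,\qquad bT^2\ge\tau^{3-2/\rho}. \tag{3.3}$$

For $k=1$, it has level $\tau$ if $b\ge\tau$ and one of the following holds:

**(G)** the type is G and $bT^2\ge\tau^\rho$;

**(H1)** the type is H, $h$ is affine, and $bT^2\ge\tau^{7/3}$;

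**(H2)** the type is H, $bT^2\ge\tau^{7/3}$, and some $L\in(0,1]$ satisfies $|\nabla h(x^*)|\le T/L$ and $b^4T^2L\ge\tau^{17/3}$.

**Proposition 3.3.** *There are constants $\kappa\in(0,1)$ and $N>0$, depending only on $k$, with the following property. Given a position of level $\tau$ and $0<\delta\le1$, we can choose the next $k+1$ polynomials, each of norm at most $\delta$, so that a position of level $\kappa\delta^N\tau^\rho$ exists after the next segment.*

*Proof of Proposition 3.2, assuming Proposition 3.3.* Take $p_1=\delta_0$. The trivial position has level $\tau_1=\delta_0^2$. Using $\delta_n=2^{-n}\delta_0$ in step $n$, we obtain levels $\tau_{n+1}=\kappa\delta_n^N\tau_n^\rho$. Since $\sum\rho^{-n}|\log(\kappa\delta_n^N)|$ converges, $\rho^{-n}|\log\tau_n|$ is bounded. Finally, $b_n\ge\tau_n$. □

We now give the strategy for Proposition 3.3. If $k\ge2$, or in case (G), first scale down the witness if necessary so that

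$$T\le b^{2/3}. \tag{3.4}$$

This preserves the level, because the exponents in (3.3) and (G) exceed $7/3$.

For type G take $p_{j+1}=\delta g$. For type H take $p_{j+1}=\delta\eta h$ and, if $k\ge2$, $p_{j+2}=\delta\xi_{j+1}h$. For the remaining indices $i\le j+k$ take $p_i=\delta\xi_{i-1}\eta$.

Put $\xi=\xi_{j+k}$ and $c=\xi^*$. Let $z$ be the last of the $k$ points and $S$ the next segment. Let $\mathcal G$ and $\mathcal H$ be the spaces of polynomials in $\xi_1,\dots,\xi_{j+k}$ that are silent and centered, respectively, for the queries *before* $z$. Define

$$\begin{aligned}B&=\max\{f^*: f\in\mathcal G,\ \|f\|\le1,\ f(z)=0\},\\ C&=\max\{f^*: f\in\mathcal G,\ \|f\|\le1,\ f(z)=0,\ \langle\nabla f\rangle_S=0\},\\ D&=\max\{f^*: f\in\mathcal H,\ \|f\|\le1,\ \langle f\rangle_S=0\}.\end{aligned}$$

Take $p_{j+k+1}$ to be $\delta$ times a maximizer for $B$. This choice does not depend on $S$. The new coordinate $\eta'=\xi_{j+k+1}$ has the value $b'=\delta B$ at $x^*$.

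After $S$, the following witnesses are available:

$$\text{type G with }T'^2=b'^2,\ C\text{ or }b'D;\qquad\text{type H with }T'=D. \tag{3.5}$$

The third is $\eta'$ times a maximizer for $D$. We need not check that $T'\ge b'$. If it fails, the trivial position has a larger value of $b'T'^2$, and the requirement on type G is the weakest.

By the Hahn–Banach theorem there are numbers $\alpha_0,\alpha,\mu$ and a vector $v$ with

$$|f^*-\alpha_0f(z)|\le B\|f\|\qquad(f\in\mathcal G), \tag{3.6}$$

$$|f^*-\alpha f(z)-\langle\partial_vf\rangle_S|\le C\|f\|\qquad(f\in\mathcal G), \tag{3.7}$$

$$|f^*-\mu\langle f\rangle_S|\le D\|f\|\qquad(f\in\mathcal H). \tag{3.8}$$

In each of the next two sections we choose a nonzero multiple $M$ of $\langle\cdot\rangle_S$, and rescale $v$ to $w$ so that $\langle\partial_vf\rangle_S=M(\partial_wf)$. We write $w_\eta=\partial_w\eta$, similarly for other coordinates, and

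$$t=\eta(z),\qquad R=|z-x^*|.$$

The notation $U\gtrsim V$ means $U\ge\kappa V$ with an absolute $\kappa>0$. The notation $U\succeq V$ means $U\ge\kappa\delta^NV$, with $\kappa,N$ depending only on $k$.

Lemmas 4.1 and 5.1 are proved by contradiction. If no absolute constant works, there is a sequence of configurations, of varying dimension, along which every alternative fails by a factor tending to zero. The symbols $o$, $O$ and $\sim$ refer to this sequence, and we pass to subsequences freely.

## 4. SEVERAL VALUES PER STEP

Let $k\ge2$, and put $\zeta=\xi_{j+k-1}$ and $a=\zeta^*$. The strategy has $p_{j+k}=\delta\zeta h_0$, where $h_0\in\mathcal H$, $\|h_0\|\le1$, and $d=h_0^*$ is $b$ or $T$. By (3.4),

$$c=\delta ad=\delta^kT^2b^{k-1}\le\min(a,b^2). \tag{4.1}$$

The polynomial $\xi\eta$ shows that $B\ge bc$.

**Lemma 4.1.** *Either $B\gtrsim ab$ or $B(D^2+C)\gtrsim bc^3$.*

*Proof.* Otherwise $B=o(ab)$ and $B(D^2+C)=o(bc^3)$. Hence $D=o(c)$ and $C=o(c^2)$. Put $M=\mu\langle\cdot\rangle_S$, so that

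$$M(f)=f^*+o(c)\|f\|\qquad(f\in\mathcal H). \tag{4.2}$$

Apply (3.7) to $\xi^2$, $\xi\zeta$ and $\xi\eta$, which vanish at $z$. This gives $w_\xi\sim c/2$, $w_\zeta\sim a/2$ and $w_\eta\sim b/2$. For $\xi h_0$ it gives $M(\xi\partial_wh_0)\sim cd/2$. The left side is $O(c|w|)$ by (4.2), so $|w|\gtrsim d$.

Put $\omega=\alpha\zeta(z)t/(ab)$ and

$$\ell_1=\xi-\frac{M(\xi)}{M(\zeta)}\zeta,\qquad \ell_2=\xi-\frac{M(\xi)}{M(\eta)}\eta.$$

These affine functions belong to $\mathcal H$, have bounded norms, and have mean zero on $S$. Thus $\ell_i^*=O(D)$ and $\langle\nabla(\ell_1\ell_2)\rangle_S=0$. Also $\ell_1\ell_2\in\mathcal G$, so (3.7) yields

$$|\omega|c^2=O(D^2+C),\qquad\omega=o(1). \tag{4.3}$$

For $s=\xi_i-\xi_i^*$, formula (3.7) applied to $\zeta\eta s$ reads

$$\omega ab\,s(z)+w_\zeta M(\eta s)+w_\eta M(\zeta s)+M(\zeta\eta)\,\partial_ws=o(c^2).$$

Put $\chi=M(\zeta\eta)/(ab)$. Using (4.1) and (4.2), first for every $i$ and then for $s=\eta-b$, we get

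$$\omega(z-x^*)+\chi w=o(d),\qquad \omega t/b+(1+o(1))\chi=\tfrac12+o(1). \tag{4.4}$$

Next apply (3.6) to $\zeta\eta$, $\zeta h_0$ and $\zeta\eta s$. Since $B=o(ab)$,

$$h_0(z)\sim dt/b,\qquad R=O\big(B/(ab)\big)=o(1). \tag{4.5}$$

We claim that $|\omega|R\gtrsim d$. If $|\chi|\ge1/4$, this follows from (4.4) and $|w|\gtrsim d$. Otherwise (4.4) gives $|\omega t|\gtrsim b$, so $|t|/b\to\infty$. Then $R\gtrsim|h_0(z)-d|\sim d|t|/b$, and the claim follows again.

By (4.3) and (4.5),

$$B(D^2+C)\gtrsim abR|\omega|c^2\gtrsim abdc^2\ge bc^3,$$

a contradiction. □

*Proof of Proposition 3.3 for $k\ge2$.* Since $\rho^2-(k+2)\rho+2=0$, relations (3.3) and (4.1) give $c\succeq\tau^{\rho-1}$. Therefore

$$b'\succeq bc\succeq\tau^\rho,\qquad bc^3\succeq\tau^{3\rho-2}=(\tau^\rho)^{3-2/\rho}.$$

It remains to find a witness with $b'T'^2\succeq bc^3$. If $B\gtrsim ab$, the trivial position works, because $b'^3\succeq c^3(b/d)^3\ge bc^3$ by (3.4). In the other case of Lemma 4.1, take $T'^2=\max(D^2,C)$ from (3.5). □

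## 5. ONE VALUE PER STEP

Let $k=1$. In case (G) we have $c=\delta T^2$. We put $d=\max(b,|\nabla g(x^*)|)$ and take $h$ to be $\eta$ or a derivative of $g$ in a unit direction, so that $h^*=d$. In cases (H1) and (H2) we have $c=\delta bT$. We put $d=T$ and let $h$ be the witness.

In all cases $c\le b$, $h\in\mathcal H$, $\|h\|=O(1)$ and $h^*=d\ge b$. The polynomial $\xi h$ shows that

$$B\gtrsim cd. \tag{5.1}$$

Put $U=\max(d,T^2/d)$, so that $T\le U=O(1)$. Define $D_1$ as $D$, but with affine polynomials only, and let

$$\Delta=\max\{q^*:\deg q\le2,\ \|q\|\le1,\ \langle\eta q\rangle_S=0\}.$$

**Lemma 5.1.** *At least one of the following holds:*

(a) $B\gtrsim b^2$;

(b) $D\gtrsim b$;

(c) $C\gtrsim b^2\min(b,T^2)$;

(d) $\Delta\gtrsim U$;

(e) $D_1^2+C\gtrsim c^2$;

(f) *according as the case is* (G), (H1) *or* (H2),

$$B(D_1^2+C)\gtrsim b^2c^2T,\qquad BC\gtrsim b^2c^2T,\qquad\text{or}\qquad B(D_1^2+C)\gtrsim b^2c^2L.$$

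*Proof.* Suppose that (a)–(e) fail along a sequence in which the case is fixed. We derive (f).

*Step 1: the weight of $z$.* Since $D=o(b)$, (3.8) gives $\mu\langle\eta\rangle_S\sim b$. Put $M=b\langle\cdot\rangle_S/\langle\eta\rangle_S$. Then $M(\eta)=b$ and

$$M(f)=(1+o(1))f^*+o(b)\|f\|\qquad(f\in\mathcal H). \tag{5.2}$$

Let $\lambda=M(\xi)/b$ and $\ell=\xi-\lambda\eta$. We have $|c-\lambda b|\le D_1(1+|\lambda|)$. As $D_1=o(c)$ and $c\le b$, it follows that $\lambda=O(1)$, $\lambda b\sim c$ and $\ell^*=O(D_1)$.

Put $\omega=\alpha t^2/b^2$. Since $\ell^2\in\mathcal G$ and $\langle\nabla\ell^2\rangle_S=0$, (3.7) gives $\omega\lambda^2b^2=(\ell^*)^2+O(C)$. Hence

$$|\omega|c^2=O(D_1^2+C),\qquad\omega=o(1),\qquad\text{and}\quad|\omega|c^2=O(C)\ \text{ if }\omega<0. \tag{5.3}$$

Applying (3.6) to $\eta^2$ and $\eta^2(\xi_i-\xi_i^*)$ gives $\alpha_0t^2\sim b^2$ and

$$R=O(B/b^2)=o(1). \tag{5.4}$$

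By (5.3) and (5.4), it suffices to prove $|\omega|R\gtrsim T$ in case (G), the same together with $\omega<0$ in case (H1), and $|\omega|R\gtrsim L$ in case (H2).

*Step 2: multiples of $\eta^2$.* For $\deg q\le2$ define

$$Eq=\frac{M(\eta q)}b,\qquad \hat Eq=\frac{M(\eta^2q)}{M(\eta^2)},\qquad\bar\eta=E\eta.$$

By the definition of $\Delta$, $|q^*-Eq|\le\Delta(\|q\|+|Eq|)$. Since $\Delta=o(1)$,

$$Eq=q^*+O(\Delta)\|q\|. \tag{5.5}$$

Formula (3.7) for $\eta^2$ gives $2bw_\eta=(1-\omega)b^2+O(C)$, so $w_\eta\sim b/2$. For $\eta^2q$ it then gives

$$\omega(q(z)-q^*)+(1-\omega)(Eq-q^*)+\frac{\bar\eta}b\hat E(\partial_wq)=o(\min(b,T^2))\|q\|. \tag{5.6}$$

Taking $q=\eta$, and then all coordinates, we find

$$\omega t+(\tfrac32+o(1))\bar\eta\sim b,\qquad \omega(z-x^*)+\frac{\bar\eta}bw=o(U). \tag{5.7}$$

According as $|\bar\eta|\ge b/4$ or not, we therefore have

$$|\omega|R\ge|w|/4-o(U)\qquad\text{or}\qquad|\omega t|\ge b/2. \tag{5.8}$$

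The second alternative implies $|t|/b\to\infty$.

*Step 3: second moments.* Let $s$ be affine with $s^*=0$ and $\|s\|\le2$. Put

$$\bar s=Es,\qquad\hat s=\hat Es,\qquad\nu=\bar s-\langle s\rangle_S,\qquad V=E(s^2)-\bar s^2.$$

Parametrize $S$ by $r\in[-1,1]$, with $\eta=\langle\eta\rangle_S(1+\gamma r)$ and $s=\langle s\rangle_S+\beta r$. With $u=\gamma^2/3$, integration gives

$$\nu=\frac{\beta\gamma}3,\qquad V=\frac{\beta^2}3-\nu^2=\frac{\beta^2}3(1-u),\qquad\hat s-\bar s=\nu\,\frac{1-u}{1+u}.$$

Consequently

$$V\ge-\nu^2,\qquad|\hat s-\bar s|\le\min\big(|\nu|,|V|^{1/2}\big). \tag{5.9}$$

By (5.5), $\bar s$ and $E(s^2)$ are $O(\Delta)$, so $\hat s=O(\Delta^{1/2})$. The polynomial $q=s^2-2\hat ss$ satisfies $\hat E(\partial_wq)=0$. Thus (5.6) gives

$$\omega s(z)(s(z)-2\hat s)+(1-\omega)(E(s^2)-2\hat s\bar s)=o(T^2). \tag{5.10}$$

Completing the square and taking $s=\xi_i-\xi_i^*$, we obtain

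$$|\omega|R^2=O(\Delta)+o(T^2). \tag{5.11}$$

*Step 4: the witnesses.* Let $f\in\mathcal G$, $\|f\|=O(1)$ and $f^*\ge b^2$. By (3.6), $f(z)\sim f^*t^2/b^2$. Hence $\alpha f(z)=o(f^*)$, and (3.7) gives $M(\partial_wf)\sim f^*$. For $f=\eta h$, these facts and (5.2) yield

$$h(z)\sim dt/b,\qquad E(\partial_wh)\sim d/2. \tag{5.12}$$

In particular $|w|\gtrsim d$.

*Case* (G). We have $M(\partial_wg)\sim T^2$, while (5.2) gives $M(\partial_wg)=O(d|w|)$. Thus $|w|\gtrsim U$, and the first alternative in (5.8) gives $|\omega|R\gtrsim T$. In the second alternative, (5.12) implies $R\gtrsim d$. Taylor's formula then gives

$$T^2t^2/b^2\sim|g(z)-g^*|\le dR+O(R^2)=O(R^2).$$

Again $|\omega|R\gtrsim T$.

*Case* (H2). Here $\Delta=o(T)$. By (5.5) and (5.12), $T=O(|w|\,T/L)$. So $|w|\gtrsim\max(T,L)$, which settles the first alternative in (5.8). In the second, (5.11) and (5.12) give

$$T\lesssim|\omega||h(z)-h^*|\le|\omega|RT/L+O(|\omega|R^2)=|\omega|RT/L+o(T).$$

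Hence $|\omega|R\gtrsim L$.

*Case* (H1). Put $s=h-T$. Now $\partial_wh$ is constant, and is $\sim T/2$ by (5.12). Formula (5.6) for $q=h$, multiplied by $b/T$, becomes

$$(1+o(1))\omega t+(\tfrac12+o(1))\bar\eta=o(b).$$

With (5.7) this forces $\bar\eta\sim b$ and $\omega t\sim-b/2$. Thus $\omega s(z)\sim-T/2$, and $|\omega|R\gtrsim T$.

It remains to find the sign of $\omega$. The Cauchy–Schwarz inequality gives $|\langle\eta\rangle_S|\le|\bar\eta|=O(b)$, so $\langle h\rangle_S=O(T)$ by (5.2). Hence $\nu=O(T)$. By (5.9), $\hat s=O(T)$ and $E(s^2)\ge-O(T^2)$. The first term of (5.10) is therefore bounded above by $O(T^2)$. But that term is $\sim T^2/(4\omega)$, and $\omega\to0$. So $\omega<0$ eventually. □

*Proof of Proposition 3.3 for $k=1$.* Put $\sigma=bT^2$. In every case $\sigma\ge\tau^\rho$, and (5.1) gives $b'\succeq\sigma\ge\tau^\rho$. It remains to find a new witness satisfying one of

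$$\begin{aligned}&\text{(G):}&& b'T'^2\succeq\tau^6;\\&\text{(H1):}&& b'T'^2\succeq\tau^{7\rho/3};\\&\text{(H2):}&& b'T'^2\succeq\tau^{7\rho/3}\ \text{ and }\ b'^4T'^2L'\succeq\tau^{17\rho/3}.\end{aligned}$$

For $\rho=\sqrt6$ we have

$$\rho+3<2\rho+1<6,\qquad 17<7\rho<18,\qquad 41<17\rho.$$

Moreover, $T\ge b$ implies

$$bT^6\ge b^2T^5\ge\sigma^{7/3},\qquad b^5T^{12}\ge\sigma^{17/3}. \tag{5.13}$$

We go through the alternatives of Lemma 5.1.

Alternatives (a), (b) and (c) give a suitable witness of type G from (3.5), because, respectively,

$$b'^3\succeq b^6\ge\tau^6,\qquad b'^2D\succeq\sigma^2b\ge\tau^6,\qquad b'C\succeq\min(\sigma b^3,\sigma^2b)\ge\tau^6.$$

So does (f) in case (H1), because

$$b'C\succeq b^4T^3=b^{5/2}\sigma^{3/2}\ge\tau^6.$$

In (e), and in the other two cases of (f), we have $b'(D_1^2+C)\succeq\tau^{7\rho/3}$. In case (G) this follows from (5.13). For type H, the lower bound is $b\sigma^2$ in (e) and $b^4T^2L$ in (f), and both are at least $\tau^{17/3}$. Taking $T'^2=\max(D_1^2,C)$ gives (H1) or (G).

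In (d), take $h'=\eta q$, where $q$ is a maximizer for $\Delta$. This polynomial is centered for all segments, and $T'=b\Delta$. Since $\Delta\gtrsim b$,

$$|\nabla h'(x^*)|\le\Delta+O(b)=O(T'/b).$$

So we may take $L'\gtrsim b$. If the old position has type H, then $U=T$ and

$$b'T'^2\succeq b\sigma^2\ge\tau^{17/3},\qquad b'^4T'^2L'\succeq b^2\sigma^5\ge\tau^{41/3}.$$

If it has type G, we use $b'\succeq T^2d$, $dU\ge T^2$, $U\ge T$ and $d\ge b$ to get

$$b'T'^2\succeq b^2T^5,\qquad b'^4T'^2L'\succeq b^5T^{12},$$

and (5.13) applies. In both situations we obtain (H2). □

This also establishes Proposition 3.2 and Theorems 3.1 and 1.2.

**Remark 5.2.** The first $m$ steps of the construction need only $\dim X>(3k+5)m+2$. In any real normed space of such dimension, (3.1) holds for $1\le n\le m$ with a suitable admissible $F$ and the same $\theta$. Thus no $k$-method for finite systems has error bounds of order above $\rho_k$ that are uniform over admissible operators and dimensions. In a fixed dimension higher orders are possible. For scalar equations, interpolation with memory gives orders arbitrarily close to $2^{k+1}$ [16].

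**Remark 5.3.** Theorem 3.1 is a worst-case statement about deterministic methods that repeat the pattern of Definition 1.1. It makes no claim about randomized methods, or about methods that vary the numbers or the sequence of values and divided differences from step to step.
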